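\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Pooled logarithmic least squares priorities and \\ unanimity in the group best-worst method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
``\emph{Furthermore, we give new models that allow for groups with different best and worst criteria to exist. This capability is crucial in reconciling the differences among experts} [\dots]''\footnote{Source: \citet[Abstract]{AtanTemur2023}.}\par}

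\begin{abstract}
\noindent
In group applications of the best-worst method, decision-makers who name different best or worst alternatives answer different questions. Fitting one logarithmic least squares priority vector to all answers may then reverse a preference that everybody has stated. We study when this is impossible if there are $n\ge4$ alternatives and all judgements lie between $p$ and $p^t$ for a common $p>1$. For one decision-maker, the critical exponent is known to be $3$. For groups of arbitrary size and weights, the largest exponent that is safe for every $n$ is shown to be $1.9818\ldots$, a constant obtained from a variational problem. For each fixed $n$, the critical exponent is located within $0.041$. If every decision-maker is consistent, it is exactly $3+3/(n-3)$.

\medskip\noindent\textbf{\emph{MSC} class}: 15A06, 90B50, 91B08

\smallskip\noindent\textbf{\emph{JEL} classification number}: C44, D71
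\end{abstract}

\section{Introduction}\label{Sec1}

In the best-worst method \citep{Rezaei2015}, a decision-maker names the best and the worst of $n$ alternatives and evaluates only the $2n-3$ pairs that contain one of them. The questionnaire therefore depends on the opinion of the respondent. If the members of a group disagree on the best or the worst alternative, they supply pairwise comparison matrices with different missing entries, and these have to be turned into one priority vector.

\subsection{Prioritisation techniques for groups}

The logarithmic least squares method (LLSM) has been recommended for a single best-worst method matrix by \citet{TuWuPedrycz2023} and \citet{XuWang2024}. It has a classical extension to several decision-makers with missing data: each judgement is regarded as one observation, and the sum of all squared logarithmic errors is minimised \citep{Kwiesielewicz1996}. We call this the \emph{pooled} LLSM. It is the maximum likelihood estimator if the questions are fixed and the judgements are independent lognormal perturbations of a common priority vector.

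One can also take geometric means of the individual judgements \citep{AczelSaaty1983} or of the individual priorities \citep{FormanPeniwati1998}. With the LLSM, the three procedures coincide if everybody evaluates the same pairs; see \citet{BarzilaiGolany1994} for complete matrices. Group models designed for the best-worst method include those of \citet{MohammadiRezaei2020} and \citet{AtanTemur2023}.

\subsection{Ordinal violations and unanimity}

Priorities show an ordinal violation if they fail to reproduce a stated preference. \citet{CsatoRonyai2016} find such violations for the incomplete LLSM even when the preferences are acyclic. \citet{FaramondiOlivaBozoki2020} and \citet{FurtadoJohnson2026} study priority vectors with as few violations as possible.

The closest earlier result is due to \citet[Theorem~1]{Csato2025}. If all judgements of one decision-maker are at least $p>1$ and less than $p^3$, then the LLSM ranks the best alternative first and the worst last, whatever the number of alternatives.\footnote{The bound $p^3$ itself is allowed there. It excludes a strict reversal but permits a tie, which we count as a violation.} The exponent rises to $3+4/(n-3)$ if the judgement between the best and the worst alternatives is the largest \citep[Theorem~2]{Csato2025}.

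For a group, the least one can ask is that a preference stated by everybody is respected. In the case of complete matrices, the eigenvector method can reverse the common first choice of all decision-makers \citep{PerezMokotoff2016}, whereas a unanimity axiom is part of a characterisation of the LLSM ranking \citep{Csato2018}. It is also known that the least squares order of two players can change when tournaments with different schedules are merged \citep{GonzalezDiazHendrickxLohmann2014}.

\subsection{The research gap}

The guarantees of \citet{Csato2025}, which are also the ones reported in the recent survey of \citet{CsatoBozoki2026}, concern one decision-maker. The negative results on merged tournaments do not restrict the schedules to those of the best-worst method. We are not aware of any work on the following questions. Does the exponent $3$ survive pooling? If not, is there a safe exponent above $1$ that is independent of the number of alternatives and of the composition of the group? Does it help if each decision-maker is perfectly consistent?

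\subsection{Main contributions}

Assume that $n\ge4$ and all judgements of all decision-makers lie in $[p,p^t]$. The number of decision-makers, their weights, and their choices of the best and the worst alternatives are arbitrary.

Theorem~\ref{Theo1} shows that the pooled LLSM respects every unanimously stated preference, for every $n$, if and only if $t\le\tau=1.9818\ldots$ Symmetric examples suggest the value $2$, but the group does worse if its nominations of the worst alternative are spread unevenly. We find the least favourable limiting distribution explicitly. The theorem also gives lower and upper bounds on the critical exponent for each $n$, which differ by less than $0.041$.

Theorem~\ref{Theo2} deals with consistent decision-makers. A unanimous preference can still be violated, and this is possible if and only if $t\ge3+3/(n-3)$.

\subsection{The practical relevance of the results}

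The conditions refer only to the judgement scale, so they can be checked before anybody is interviewed. For example, the scale $\{3,5,7,9\}$ is safe for any group with at most $55$ alternatives, but not for every number of alternatives. The scale $\{2,\dots,7\}$ is always safe for one decision-maker, yet it fails with two decision-makers and four alternatives. Hence, checking each questionnaire separately does not protect the result of the group.

\subsection{Structure}

Section~\ref{Sec2} defines the pooled priorities. Section~\ref{Sec3} proves the two theorems. Section~\ref{Sec4} compares them, considers the other two aggregation procedures, and lists limitations and open questions.

\section{The pooled logarithmic least squares priorities of best-worst method matrices}\label{Sec2}

There are $n\ge4$ alternatives and finitely many decision-makers. Decision-maker $k$ has a weight $\lambda_k>0$, where $\sum_k\lambda_k=1$, and names a best alternative $B_k$ and a worst alternative $W_k\ne B_k$. The pair $(B_k,W_k)$ is the \emph{type} of $k$. It determines the $2n-3$ ordered pairs
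\[
E_k=\{(B_k,h):h\ne B_k\}\cup\{(h,W_k):h\ne W_k\},
\]
for which $k$ gives the \emph{judgements} $a^k_{gh}>1$, $(g,h)\in E_k$. Together with their reciprocals, they form a \emph{best-worst method matrix}. Decision-maker $k$ is \emph{consistent} if $a^k_{B_kh}a^k_{hW_k}=a^k_{B_kW_k}$ for all $h\ne B_k,W_k$. The weights and the matrices constitute a \emph{profile}.

Fix $p>1$, and write $x^k_{gh}=\log_p a^k_{gh}$ and $y_h=\log_p w_h$. The \emph{pooled LLSM priorities} $\mathbf w$ minimise
\[
\sum_k\lambda_k\sum_{(g,h)\in E_k}\left(x^k_{gh}-y_g+y_h\right)^2 .
\]
Let $\mathbf L_k$ be the Laplacian matrix of the undirected graph given by $E_k$, that is,
\begin{equation}\label{eq_Lap}
(\mathbf L_k\mathbf v)_h=
\begin{cases}
nv_h-\sum_{g=1}^n v_g & \text{if } h\in\{B_k,W_k\},\\
2v_h-v_{B_k}-v_{W_k} & \text{otherwise,}
\end{cases}
\end{equation}
and let $\mathbf L=\sum_k\lambda_k\mathbf L_k$. The first-order condition is
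\begin{equation}\label{eq_FOC}
\mathbf v^\top\mathbf L\mathbf y=\sum_k\lambda_k\sum_{(g,h)\in E_k}(v_g-v_h)\,x^k_{gh}
\qquad\text{for all }\mathbf v\in\mathbb R^n .
\end{equation}
Each graph is connected, so $\mathbf w$ is unique up to a positive factor, just as for one matrix \citep{BozokiFulopRonyai2010}.

The pair $(i,j)$ is a \emph{unanimous preference} if $(i,j)\in E_k$ for all $k$: everybody compares $i$ with $j$ and prefers $i$. The priorities \emph{violate unanimity} if $w_i\le w_j$ for such a pair. For instance, unanimity is violated if everybody names the same best alternative and it does not receive the strictly highest priority. For one decision-maker, this is the usual notion of an ordinal violation.

The \emph{critical exponent} of a class of profiles is the infimum of those $t$ for which some profile in the class has all judgements in $[p,p^t]$ and violates unanimity. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

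\section{The main results}\label{Sec3}

We first define the constant. For $0<\xi<\eta$, put $\omega=\xi\eta$ and $\delta=\eta-\xi$, and consider the equations
\begin{equation}\label{eq_system}
\omega\ln(\eta/\xi)=(2-\omega)\delta,
\qquad
\omega\left[16+\omega(\xi+\eta)\right]=3\delta(4-\omega)^2 .
\end{equation}
If $\xi=\sqrt\omega e^{-\theta}$ and $\eta=\sqrt\omega e^{\theta}$, the first equation becomes $\omega+\sqrt\omega\,\theta/\sinh\theta=2$, which gives $\sqrt\omega$ as an explicit continuous function of $\theta$. The difference of the two sides of the second equation then changes sign between $\theta=0.33475$ and $\theta=0.33476$. Take a root in this interval, so that $\xi\approx0.7199$ and $\eta\approx1.4062$, and let
\begin{equation}\label{eq_kappa}
\kappa=\frac{\xi(2+\eta)^2}{4\delta(4-\omega)}\in(1.0184,\,1.0185),
\qquad
\tau=1+\frac1\kappa\approx1.98188 .
\end{equation}
Lemma~\ref{Lem1} will identify $\kappa$ as the best constant in an inequality, so it does not depend on the choice of the root.

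\begin{theorem}\label{Theo1}
Consider profiles with $n\ge4$ alternatives and all judgements in $[p,p^t]$.
\begin{itemize}
\item[(a)] The pooled LLSM priorities never violate unanimity if
\[
t\le1+\left(\kappa-\frac1{n-1}\right)^{-1},
\]
in particular, if $t\le\tau$.
\item[(b)] If $t\ge2+1/(n-2)$, then they violate unanimity for some profile.
\item[(c)] If $t>\tau$ and $n$ is sufficiently large, then they strictly reverse a unanimous preference for some profile, even if $a^k_{B_kW_k}$ is required to be a largest judgement of each decision-maker $k$.
\end{itemize}
In (b) and (c), the decision-makers can be chosen to have equal weights, to name the same best alternative, and to use only the values $p$ and $p^t$.
\end{theorem}

The proof needs three lemmas. The first is the source of $\kappa$. In its main application, $q$ measures how often an alternative is named the worst, relative to the average.

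\begin{lemma}\label{Lem1}
Let $q$ and $q'$ be independent copies of a bounded nonnegative random variable with mean one. Let $u=1/(2+q)$ and $u'=1/(2+q')$. Then
\begin{equation}\label{eq_key}
\E u+\E\left[q(u-u')^+\right]\le\kappa\,(4\E u-1).
\end{equation}
Equality holds if $q$ has the density $c(2+q)/q^2$ on $[\xi,\eta]$, where $c=\omega/[\delta(4-\omega)]$.
\end{lemma}

\begin{proof}
Represent $q$ by its nondecreasing quantile function $q(s)$, $0\le s\le1$. Put $Q(s)=\int_0^sq$ and $U(s)=4\kappa+1-2s+Q(s)$. Then $U(0)=4\kappa+1$, $U(1)=4\kappa$, and $U>1$. Since $qu=1-2u$,
\[
\E\left[q(u-u')^+\right]=\iint_{s<s'}q(s)\left[u(s)-u(s')\right]ds\,ds'
=\frac12-\int_0^1(2-2s+Q)\,u\,ds .
\]
Thus, \eqref{eq_key} is equivalent to
\[
I:=\int_0^1\frac{U}{2+q}\,ds\ge\kappa+\frac12 .
\]

\emph{Equality for the given density.}
Its total mass is $c[2\delta/\omega+\ln(\eta/\xi)]$ and its mean is $c[2\ln(\eta/\xi)+\delta]$. Both equal one by the first equation of \eqref{eq_system}. As $ds/dq=c(2+q)/q^2$, the function $c(2+q)^2/q$ has derivative $q-2$ with respect to $s$. Its value at $s=1$ is $4\kappa$ by \eqref{eq_kappa}. Hence $U=c(2+q)^2/q$, and
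\begin{align*}
I&=c^2\int_\xi^\eta\frac{(2+q)^2}{q^3}\,dq=\frac{c}{4-\omega}\left[6-\omega+\frac{2(\xi+\eta)}{\omega}\right],\\
4\kappa+2&=\frac{U(0)+U(1)}2+\frac32=c\left[4+(\xi+\eta)\left(\frac12+\frac2\omega\right)\right]+\frac32 .
\end{align*}
By the second equation of \eqref{eq_system},
\[
4I-4\kappa-2=\frac{c\,[16+\omega(\xi+\eta)]}{2(4-\omega)}-\frac32=0 .
\]

\emph{This density minimises $I$.}
For any admissible $q$, introduce the variable $V=2s+Q(s)\in[0,3]$, and denote differentiation with respect to $V$ by a dot. Then $\dot U=(q-2)/(q+2)$ and $16I=\int_0^3U(1-\dot U)^2\,dV$. The integral of $U\dot U$ is fixed by the boundary values. With $Y=U^{3/2}$, it remains to minimise
\[
J(Y)=\int_0^3\left(Y^{2/3}+\frac49\dot Y^2\right)dV
\]
over Lipschitz functions $Y\ge1$ with given boundary values. The second variation in a direction $\psi$ that vanishes at both ends is at least $\int_0^3(\frac89\dot\psi^2-\frac29\psi^2)\,dV$. This is nonnegative by Wirtinger's inequality $\int_0^3\psi^2\le(9/\pi^2)\int_0^3\dot\psi^2$. So $J$ is convex, and a solution of its Euler--Lagrange equation $\ddot Y=\frac34Y^{-1/3}$ is a global minimiser. For the given density,
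\[
\dot Y=\frac{3\sqrt c\,(q-2)}{2\sqrt q},\qquad
\frac{dV}{dq}=\frac{c(2+q)^2}{q^2},\qquad
\ddot Y=\frac{3\sqrt q}{4\sqrt c\,(2+q)}=\frac34Y^{-1/3}. \qedhere
\]
\end{proof}

The second lemma relaxes the assumptions on the sign and the mean of $q$.

\begin{lemma}\label{Lem2}
Let $1\le r\le m$ and $z_0>0$. Let $q_1,\dots,q_r>-2$ satisfy $\sum_lq_l^+\le m$, and put $z_l=2z_0/(2+q_l)$. Then
\[
\frac1{m^2}\sum_{l,h=1}^rq_l\left[(z_l-z_h)^++\kappa(z_l-z_h)\right]\le\frac{\kappa-1}{r}\sum_{l=1}^rz_l .
\]
\end{lemma}

\begin{proof}
Two indices with $q_l<q_h$ jointly contribute $(z_l-z_h)[q_l-\kappa(q_h-q_l)]$ to the double sum, which is negative if $q_l<0$. Deleting the indices with $q_l<0$ therefore does not decrease the left-hand side. It does not increase the average of the $z_l$, because the largest ones are deleted. If no positive $q_l$ exists, the claim is trivial. We may thus assume that all $q_l$ are nonnegative and not all are zero.

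Let $q$ be drawn uniformly from $q_1,\dots,q_r$, and let $\mu=m/r\ge1$. Then $\E q\le\mu$. With $q',u,u'$ as in Lemma~\ref{Lem1}, the claim reads
\[
F:=\E\left[H(q,q')\,uu'\right]\le(\kappa-1)\mu^2\,\E u,
\qquad H(q,q')=(q'-q)^+\left[q-\kappa(q'-q)\right].
\]
For a variable with mean one, $\E[q(u-u')]=1-3\E u$, so Lemma~\ref{Lem1} says that $F\le(\kappa-1)\E u$.

In general, let $\nu_d=\E[q^du]$ for $d=0,1,2$. Let $b$ be the positive root of $2\nu_0b^2=\nu_1b+\nu_2$, and $\Lambda=2\nu_0+\nu_1/b$. Multiplying the probabilities by $(2+q/b)u/\Lambda$ gives a new probability measure, under which $q/b$ has mean one. As $H$ is homogeneous of degree two, the mean-one case yields $F/(b\Lambda)^2\le(\kappa-1)\nu_0/\Lambda$, that is,
\[
F\le(\kappa-1)\,\nu_0\,(2b\nu_1+\nu_2).
\]
We have $2\nu_0+\nu_1=1$ and $2\nu_1+\nu_2=\E q\le\mu$, while $\nu_1\le\mu/(\mu+2)$ by Jensen's inequality. Hence
\[
2\nu_0\mu^2-\nu_1\mu-\nu_2\ge(\mu-1)\left[\mu-(\mu+2)\nu_1\right]\ge0 .
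\]
This shows $b\le\mu$, and so $2b\nu_1+\nu_2\le\mu(2\nu_1+\nu_2)\le\mu^2$.
\end{proof}

Now fix a profile with a unanimous preference $(i,j)$. Let $M$ be the set of the other alternatives, $r=n-2$, and $m=n-1$. Sums over $l$ and $h$ run over $M$ unless indicated otherwise. Every decision-maker has type $(i,l)$ or $(l,j)$ with $l\in M$, or type $(i,j)$. Denote the total weights of these types by $\alpha_l$, $\beta_l$, and $\gamma$, respectively. Put $\rho_l=\alpha_l+\beta_l$ and $\beta=\sum_l\beta_l$. Note that $\sum_l\rho_l=1-\gamma$.

We use the standard voltage vector of electrical network theory \citep{DoyleSnell1984}. Let $\mathbf v$ be the unique vector with $v_i=1$, $v_j=0$, and $(\mathbf L\mathbf v)_l=0$ for all $l\in M$. Each $v_l$ is a weighted average of the values at its neighbours, hence $0\le v_l\le1$. Equation~\eqref{eq_FOC} gives
\begin{equation}\label{eq_gap}
C(y_i-y_j)=\sum_k\lambda_k\sum_{(g,h)\in E_k}(v_g-v_h)\,x^k_{gh},
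\qquad C=\mathbf v^\top\mathbf L\mathbf v>0 .
\end{equation}
The coefficients of the $x^k_{gh}$ in \eqref{eq_gap} add up to
\[
P=m\sum_k\lambda_k(v_{B_k}-v_{W_k}).
\]
Define also
\[
S=\sum_lv_l,\qquad z_l=mv_l-S,\qquad
z_0=\frac m2\sum_k\lambda_k(v_{B_k}+v_{W_k})-S,\qquad R=\sum_l\rho_lz_l .
\]
Then $\sum_lz_l=S$ and $z_0\le m-S$. Both $i$ and $j$ have a neighbour in $M$, so $0<S<r$.

Transposing all matrices interchanges $i$ with $j$ and $\alpha_l$ with $\beta_l$. It replaces $\mathbf y$, $v_l$, $z_l$, $S$ by $-\mathbf y$, $1-v_l$, $1-z_l$, $r-S$, and preserves consistency and the bounds on the judgements. When proving $w_i>w_j$, we may therefore assume that $S\ge r/2$.

\begin{lemma}\label{Lem3}
The following identities hold:
\begin{align}
(2+m\rho_l)z_l&=2z_0+m\beta_l\qquad(l\in M),\label{eq_harm}\\
2z_0&=m(1-\beta)-(1+\gamma)S+R.\label{eq_z0}
\end{align}
If $S\ge r/2$ or $\beta=0$, then $z_0>0$ and $0<z_l<S$ for all $l\in M$. In this case, the numbers $q_l=m(\rho_l-\beta_l/z_l)$ satisfy $q_l>-2$, $z_l=2z_0/(2+q_l)$, and $\sum_lq_l^+\le m$. Furthermore,
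\begin{equation}\label{eq_P}
P=1+D+2\gamma S+\frac1m\sum_l\beta_lX_l,
\end{equation}
where
\[
D=\frac1{m^2}\sum_{l,h}q_l(z_h-z_l),\qquad X_l=2m(S+z_l-1)+\frac S{z_l}-r .
\]
\end{lemma}

\begin{proof}
By \eqref{eq_Lap}, the equation $(\mathbf L\mathbf v)_l=0$ reads
\[
\rho_l(nv_l-1-S)+2(1-\rho_l)v_l=\sum_k\lambda_k(v_{B_k}+v_{W_k})-\rho_lv_l-\alpha_l .
\]
This simplifies to $2(z_l-z_0)/m+\rho_lz_l=\beta_l$, which is \eqref{eq_harm}. Identity \eqref{eq_z0} follows from $\sum_k\lambda_k(v_{B_k}+v_{W_k})=1-\beta+\sum_l\rho_lv_l$.

Suppose that $z_0\le0$. If $\beta=0$, then \eqref{eq_harm} gives $S\le0$, which is impossible. In any case, \eqref{eq_harm} gives $(2+m\rho_l)(1-z_l)=2(1-z_0)+m\alpha_l\ge2$. By the Cauchy--Schwarz inequality and $r\ge2$,
\[
r-S\ge\sum_l\frac2{2+m\rho_l}\ge\frac{2r^2}{3r+1}>\frac r2 .
\]
Thus, either assumption implies $z_0>0$. Then all $z_l$ are positive by \eqref{eq_harm}, and they add up to $S$. The statements on $q_l$ follow from \eqref{eq_harm} and $q_l\le m\rho_l$.

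By the definition of $P$ and by \eqref{eq_z0},
\begin{align*}
P&=m\gamma+\sum_l\alpha_l(m-S-z_l)+\sum_l\beta_l(S+z_l)\\
&=2z_0-2R+2\gamma S+2\sum_l\beta_l(S+z_l).
\end{align*}
Summing \eqref{eq_harm} gives $2rz_0=2S+mR-m\beta$. Adding \eqref{eq_z0} and dividing by $m$, we get
\[
2z_0-2R=1-2\beta+\frac1m\sum_l\rho_l(S-rz_l).
\]
Substituting $\rho_l=q_l/m+\beta_l/z_l$ proves \eqref{eq_P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
Let $N=\sum_k\lambda_k\sum_{(g,h)\in E_k}(v_g-v_h)^-$. Since $1\le x^k_{gh}\le t$, equation \eqref{eq_gap} implies
\begin{equation}\label{eq_bound}
C(y_i-y_j)\ge P-(t-1)N .
\end{equation}
The vector $\mathbf v$ depends only on the types and the weights. Equality holds in \eqref{eq_bound} if $x^k_{gh}=t$ whenever $v_g<v_h$, and $x^k_{gh}=1$ otherwise.

The inner sum in $N$ is $v_l+\sum_h(v_l-v_h)^+$ for type $(i,l)$, it is $1-v_l+\sum_h(v_h-v_l)^+$ for type $(l,j)$, and it is zero for type $(i,j)$. Therefore,
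\begin{equation}\label{eq_N}
N=1-\frac Pm+G,\qquad
G=\frac1m\sum_{l,h}\left[\alpha_l(z_l-z_h)^++\beta_l(z_h-z_l)^+\right].
\end{equation}

(a) Assume that $S\ge r/2$. From $\rho_l=q_l/m+\beta_l/z_l$ and $\sum_h(z_l-z_h)^+\le(r-1)z_l$,
\begin{align*}
G&=\frac1m\sum_{l,h}\rho_l(z_l-z_h)^++\frac1m\sum_l\beta_l(S-rz_l)\\
&\le\frac1{m^2}\sum_{l,h}q_l(z_l-z_h)^++\frac1m\sum_l\beta_l(r-1+S).
\end{align*}
As $2mz_l+S/z_l\ge2\sqrt{2mS}\ge2r$, we have
\[
X_l-(r-1+S)=(2r+1)S+2mz_l+\frac S{z_l}-4r-1\ge(r-2)\left(r+\frac12\right)\ge0 .
\]
Hence $\kappa X_l\ge r-1+S$. Equation~\eqref{eq_P} and Lemma~\ref{Lem2} now give
\[
G-\kappa(P-1)\le\frac1{m^2}\sum_{l,h}q_l(z_l-z_h)^+-\kappa D\le(\kappa-1)\frac Sr<\kappa-1 .
\]
So $1+G<\kappa P$. In particular, $P>0$, and $N<(\kappa-1/m)P$ by \eqref{eq_N}. The right-hand side of \eqref{eq_bound} is thus positive if $(t-1)(\kappa-1/m)\le1$.

(b) Take $r$ decision-makers of equal weight, one of each type $(i,l)$. All $z_l$ are equal, so $D=G=0$, $P=1$, and $N=r/m$. The judgements that give equality in \eqref{eq_bound} lead to $y_i\le y_j$ if $t\ge1+m/r=2+1/(n-2)$.

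(c) Let $\beta=\gamma=0$, so that $q_l=m\alpha_l$. Choose positive rational $\alpha_l$ with sum one such that $q_l\le2$ and the empirical distribution of the $q_l$ converges, as $n\to\infty$, to the extremal distribution of Lemma~\ref{Lem1}. This is possible because that distribution has mean one and is supported in $(0,2)$. Rational weights can be realised by decision-makers of equal weight.

Since $q_l\le2$, we have $r>S\ge rz_0/2$, hence $z_0<2$. By \eqref{eq_z0}, $m-S=2z_0-R<4$. Consequently, $S/r\to1$ and $2z_0\to1/\E u$. Equations \eqref{eq_P} and \eqref{eq_N} yield
\[
P\to P_\infty=\frac{4\E u-1}{\E u}>0,
\qquad
N\to\frac{\E u+\E[q(u-u')^+]}{\E u}=\kappa P_\infty .
\]
Take the judgements that give equality in \eqref{eq_bound}, and then raise every $x^k_{B_kW_k}$ from $1$ to $t$. This adds $(t-1)P/m\to0$ to \eqref{eq_gap}. Thus $C(y_i-y_j)\to P_\infty[1-(t-1)\kappa]$, which is negative for $t>\tau$.
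\end{proof}

\begin{remark}
If $\mathbf y^k$ is the logarithmic LLSM vector of decision-maker $k$, then $\mathbf L\mathbf y=\sum_k\lambda_k\mathbf L_k\mathbf y^k$. The pooled vector is thus a matrix-weighted average, and such averages can leave the convex hull of the vectors averaged \citep{ChamberlainLeamer1976}. In the profiles of (b) and (c), alternative $j$ benefits from being compared with $l\in M$ only by those who find $l$ the worst, while $i$ is compared with $l$ by everybody.
\end{remark}

\begin{example}\label{Examp1}
Two decision-makers of equal weight agree that the first alternative is the best, but name different worst alternatives ($\ast$ stands for a missing entry):
\[
\mathbf A^1=\begin{bmatrix}1&2&2&2\\ 1/2&1&\ast&7\\ 1/2&\ast&1&2\\ 1/2&1/7&1/2&1\end{bmatrix},
\qquad
\mathbf A^2=\begin{bmatrix}1&2&2&2\\ 1/2&1&7&\ast\\ 1/2&1/7&1&1/2\\ 1/2&\ast&2&1\end{bmatrix}.
\]
As $7<2^3$, neither matrix has an ordinal violation: both give $w_1/w_2=(8/7)^{3/8}>1$. The pooled priorities satisfy $w_1/w_2=(32/49)^{1/5}<1$, namely,
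\[
\mathbf w\approx\begin{bmatrix}0.3615&0.3936&0.1225&0.1225\end{bmatrix}^\top .
\]
\end{example}

The matrices of Example~\ref{Examp1} are inconsistent. The next result shows exactly how much is gained by excluding inconsistency.

\begin{theorem}\label{Theo2}
Consider profiles with $n\ge4$ alternatives in which every decision-maker is consistent and all judgements are in $[p,p^t]$. The pooled LLSM priorities respect unanimity for all such profiles if and only if
\[
t<3+\frac3{n-3}.
\]
\end{theorem}

\begin{proof}
A consistent decision-maker of type $(B,W)$ has $x_{BW}=2+\zeta$, $x_{Bh}=1+\zeta_h$, and $x_{hW}=1+\zeta-\zeta_h$ for $h\ne B,W$, where $0\le\zeta_h\le\zeta\le t-2$. The inner sum in \eqref{eq_gap} becomes
\begin{equation}\label{eq_cons}
(n+\zeta)(v_B-v_W)+\sum_{h\ne B,W}\left[\zeta_h(v_B-v_h)+(\zeta-\zeta_h)(v_h-v_W)\right],
\end{equation}
where $h$ runs over all alternatives other than $B$ and $W$.

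\emph{Necessity.}
Take the types and weights used for Theorem~\ref{Theo1}(b). Then $P=1$ gives $v_l=1-1/m$ for all $l\in M$. With $\zeta=t-2$ and all $\zeta_h=0$, expression \eqref{eq_cons} equals $[n-(t-2)(n-3)]/m$. This is nonpositive if $t\ge3+3/(n-3)$.

\emph{Sufficiency.}
Assume that $S\ge r/2$. For decision-maker $k$, expression \eqref{eq_cons} is at least $n(v_B-v_W)-(t-2)T_k$, where
\[
T_k=\Bigl(v_B-v_W+\sum_{h\ne B,W}\min\{v_B-v_h,\,v_h-v_W\}\Bigr)^- .
\]
With $T=\sum_k\lambda_kT_k$, we get $C(y_i-y_j)\ge nP/m-(t-2)T$. The proof of Theorem~\ref{Theo1}(a) shows that $P>0$, so it suffices to verify
\begin{equation}\label{eq_goal}
T\le(n-3)P/m=P-2P/m .
\end{equation}

Put $f_l=1-v_l$, $d_l=z_l-f_l$, and $e_l=\sum_h(f_l-2f_h)^+$. Note that
\[
\min\{f_h,f_l-f_h\}=(f_l-f_h)-(f_l-2f_h)^+,
\qquad
\sum_h(f_l-f_h)=v_l-z_l=\frac{S-rz_l}m .
\]
For type $(i,l)$, alternative $j$ contributes $-v_l$ to the sum in $T_k$. Hence $T_k=(d_l+e_l)^+\le d_l^++e_l$. By transposition, $T_k=(-d_l+\sum_h(v_l-2v_h)^+)^+$ for type $(l,j)$. This equals $d_l^-$, because $m(v_l-2v_h)=z_l-2z_h-S<0$. For type $(i,j)$, $T_k=0$. Therefore,
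\[
T\le\sum_l(\alpha_l-\beta_l)d_l+\sum_l\alpha_ld_l^-+\sum_l\alpha_le_l+\sum_l\beta_ld_l^+ .
\]
Since $d_l=1-2f_l-(S-rz_l)/m$ and $-d_l=1-2v_l+(S-rz_l)/m$, the first sum is
\[
1+\gamma-\frac{2P}m-\frac1m\sum_l(\alpha_l-\beta_l)(S-rz_l).
\]
Substitute $\alpha_l-\beta_l=q_l/m+\beta_l(1/z_l-2)$ here and use \eqref{eq_P}. Then \eqref{eq_goal} follows from
\begin{equation}\label{eq_goal2}
\sum_l\alpha_ld_l^-+\sum_l\alpha_le_l+\sum_l\beta_ld_l^+\le2D+\gamma(2S-1)+\frac1m\sum_l\beta_lZ_l,
\end{equation}
where $Z_l=2rS+(4r+2)(z_l-1)+2S/z_l$. We bound the three sums on the left.

First, $md_l=S+(m+1)z_l-m$. Equations \eqref{eq_harm} and \eqref{eq_z0}, together with $R\ge\rho_lz_l+\sum_{h\ne l}\beta_hz_h$, give
\begin{align*}
-md_l&=2z_0+m\beta+\gamma S-R-(m+1)z_l\\
&\le-r(1-\rho_l)z_l+\gamma S+\sum_{h\ne l}\beta_h(m-z_h).
\end{align*}
As $z_l<m$, $\sum_l\alpha_l\le1$, and $S\ge1$, we obtain
\begin{equation}\label{eq_first}
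\sum_l\alpha_ld_l^-\le\gamma(2S-1)+\frac1m\sum_l\beta_l(m-z_l).
\end{equation}

Second, $m^2D$ is the sum of the nonnegative terms $(q_l-q_h)(z_h-z_l)$ over all pairs with $q_l>q_h$. Suppose that $q_l>0$ and $f_l>2f_h$. Then $2z_h>z_l+m-S\ge z_l+z_0$. The function $q\mapsto2z_0/(2+q)$ is decreasing and convex, so $q_h<q_l/2$. It follows that
\[
q_l(f_l-2f_h)\le2(q_l-q_h)(f_l-f_h)=\frac2m(q_l-q_h)(z_h-z_l).
\]
Summation gives $\sum_lq_l^+e_l/m\le2D$. Moreover, $\alpha_l\le q_l^+/m+\beta_l/z_l$ and $e_l\le\sum_h(z_h-z_l)^+/m\le S/m$. Thus
\begin{equation}\label{eq_second}
\sum_l\alpha_le_l\le2D+\frac\varepsilon m\sum_l\beta_l\frac S{z_l}
\end{equation}
holds with $\varepsilon=1$. If $r=2$, it also holds with $\varepsilon=0$, because all $e_l$ vanish. To see this, let $M=\{l,h\}$. Every decision-maker compares $h$ with $j$ or $l$, so $f_h$ is a weighted average of $f_i=0$, $f_j=1$, and $f_l$ in which $f_i$ has weight at most $1/2$. Hence $f_h\ge f_l/2$.

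Third, $m-z_l+md_l^+=\max\{m-z_l,\,S+mz_l\}$. In view of \eqref{eq_first} and \eqref{eq_second}, inequality \eqref{eq_goal2} holds if $Z_l-\varepsilon S/z_l$ is at least this maximum, that is, if
\begin{align*}
2rS+(4r+3)z_l+(2-\varepsilon)S/z_l-5r-3&\ge0,\\
(2r-1)S+(3r+1)z_l+(2-\varepsilon)S/z_l-4r-2&\ge0 .
\end{align*}
Apply $S\ge r/2$ and the inequality of arithmetic and geometric means. For $r=2$ and $\varepsilon=0$, the left-hand sides are at least $2\sqrt{22}-9>0$ and $2\sqrt{14}-7>0$. For $r\ge3$ and $\varepsilon=1$, they are at least
\[
r^2-5r-3+\sqrt{8r^2+6r}\qquad\text{and}\qquad r^2-\frac92r-2+\sqrt{6r^2+2r}.
\]
Both expressions are positive at $r=3$ and increasing for $r\ge3$.
\end{proof}

\begin{example}
Two consistent decision-makers of equal weight answer according to the priority vectors $(5,4,4,1)$ and $(5,4,1,4)$. Both state that the first alternative is the best and that it is $5/4$ times better than the second. Nevertheless, the pooled priorities satisfy $w_1/w_2=(3125/4096)^{1/5}<1$.
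\end{example}

The theorems have the following consequences for scales with the customary upper bound $9$.

\begin{corollary}
Let $n\ge4$, and let the priorities be given by the pooled LLSM.
\begin{itemize}
\item[(a)] If all judgements are in $[3,9]$, then unanimity is respected for $n\le55$. For every sufficiently large $n$, it can be violated with the values $3$ and $9$ alone.
\item[(b)] If all decision-makers are consistent and the judgements are real numbers in $[2,9]$, then unanimity is always respected if and only if $n\le20$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $t=2>\tau$ and $\kappa-1/54<1$, so Theorem~\ref{Theo1} applies. In (b), $t=\log_29$ lies between $3+3/18$ and $3+3/17$, so Theorem~\ref{Theo2} applies.
\end{proof}

\section{Discussion}\label{Sec4}

A bound on the judgements that is independent of the number of alternatives continues to exclude violations when best-worst method matrices are pooled. However, the admissible range shrinks from about $[p,p^3]$ to slightly less than $[p,p^2]$.

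\subsection{A comparison of the two theorems}

Table~\ref{Table1} reports the critical exponents. The bounds in Theorem~\ref{Theo1}(a) and (b) differ by $(\kappa-1)/[(\kappa-1/m)(1-1/m)]$, which is below $0.041$ for all $n\ge4$. The limit follows from parts (a) and (c).

\begin{table}[ht]
\centering
\caption{Critical exponents of the pooled LLSM}\label{Table1}
\smallskip
\begin{tabular}{lcccccc}
\toprule
Number of alternatives & 4 & 5 & 6 & 7 & 9 & $n\to\infty$\\
\midrule
All profiles, lower bound & 2.459 & 2.301 & 2.221 & 2.173 & 2.119 & $\tau$\\
All profiles, upper bound & 2.500 & 2.334 & 2.250 & 2.200 & 2.143 & $\tau$\\
Consistent decision-makers & 6 & 4.5 & 4 & 3.75 & 3.5 & 3\\
\bottomrule
\end{tabular}
\end{table}

There are two sources of violations: inconsistent judgements, and disagreement on the best or the worst alternative. If there is no disagreement, $\mathbf y$ is the weighted mean of the vectors $\mathbf y^k$, and the exponent $3$ of \citet{Csato2025} applies. If there is no inconsistency, the largest exponent that is safe for all $n$ is again $3$ by Theorem~\ref{Theo2}. The drop to $\tau$ requires both.

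\subsection{Other aggregation procedures}

The weighted geometric mean of the individual LLSM priorities preserves any strict inequality that they share. It therefore respects unanimity for $t<3$ by \citet[Theorem~1]{Csato2025}, and for every $t$ if the decision-makers are consistent.

The remaining procedure replaces each entry by the weighted geometric mean of the available individual entries, and applies the LLSM to the resulting matrix. It fails on almost the narrowest possible scales; note that consistency forces $t\ge2$.

\begin{proposition}
Let $n\ge4$ and let the judgements be in $[p,p^t]$. Entrywise aggregation followed by the LLSM can violate unanimity if $t\ge1+2/(n-2)$. It can do so with consistent decision-makers if $t\ge2+3/(n-3)$.
\end{proposition}

\begin{proof}
Take the profiles in the proof of Theorem~\ref{Theo1}(b) and in the necessity part of Theorem~\ref{Theo2}. Their aggregated matrices are complete, so the LLSM ranks the alternatives by the row sums of the logarithms. For the first profile, the row sums of $i$ and $j$ are $n-1$ and $(n-2)t-1$. For the second, they are $n-2+t$ and $(n-2)(t-1)-1$. Comparing them gives the two bounds.
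\end{proof}

Thus, three procedures that coincide for complete matrices offer different guarantees in the best-worst method. If unanimity is the main concern, the individual priorities should be aggregated. If pooling is preferred on statistical grounds, Theorems~\ref{Theo1} and \ref{Theo2} show which scales may be used.

\subsection{Limitations}

First, the bounds $p$ and $p^t$ are common to all decision-makers, and indifference is excluded. Second, only pairs that everybody compares directly are covered. Third, the results concern the worst case and do not say how frequent violations are in practice. In particular, a violation with $t\le2$ needs at least $56$ alternatives. Finally, without consistency, the critical exponent is determined exactly only in the limit $n\to\infty$.

\subsection{Open questions}

It remains to find the exact critical exponent for a given number of alternatives, or for a given number of decision-makers. It would also be useful to know whether other group models, such as the Bayesian best-worst method \citep{MohammadiRezaei2020}, admit a guarantee that is independent of $n$. Lastly, unanimity could be weakened to a large majority, and one could ask how the required majority depends on $n$ and $t$.

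\end{document}
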